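# Width lower bounds and scaling laws for random feature support vector machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many random features a support vector machine (SVM) needs in order to match the $n^{-1/2}$ guarantee of the kernel method. The classical analysis asks for order $n$ features, whereas about $\sqrt n$ suffice for least squares. We prove that this gap is real and that no data-independent choice of features removes it. For every such feature map of dimension $p$, there is a well-specified, low-noise problem on which the SVM has excess misclassification error at least of order $p^{-1/2}$, whatever the regularization. Hence order $n/\log n$ features are necessary. For random Fourier features the answer is exactly $\Theta(n)$. We then find the sharp width exponent under power-law assumptions, with a lower bound that also covers leverage-score sampling, label-dependent feature selection and the Nyström method.

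## 1 Introduction

Kernel methods have strong statistical guarantees, but their cost grows at least quadratically with the number of samples $n$. The standard remedy is to replace the kernel by a random map $z:\mathcal X\to\mathbb R^p$ and to train a linear predictor from the class

$$\mathcal F_z=\big\{f(x)=\langle a,z(x)\rangle+b\;:\;a\in\mathbb R^p,\ b\in\mathbb R\big\}.\tag{1}$$

The best known example is the random Fourier map of Rahimi and Recht (2007). Orthogonal, structured and quasi-Monte Carlo features, random binning, and randomly initialized networks of any depth are others. All of them are meant to be used with $p\ll n$.

For Lipschitz losses, such as the hinge loss of the SVM, Rahimi and Recht (2008) proved an excess risk bound of order $n^{-1/2}+p^{-1/2}$. This matches the kernel method only when $p\gtrsim n$. For the square loss, Rudi and Rosasco (2017) showed that $p\asymp\sqrt n\log n$ suffices if the risk has a minimizer in the kernel space. Later guarantees for the hinge loss save features by assuming spectral decay and sampling adaptively (Bach, 2017; Sun et al., 2018; Li et al., 2021; Della Vecchia et al., 2024). Under polynomial decay they still ask for polynomially more features than least squares.

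To our knowledge it has remained open whether this gap belongs to the loss, to the features, or only to the proofs. It is also conceivable that it concerns only the hinge risk and disappears for the misclassification error. We show that it belongs to the loss and that it persists for the misclassification error.

**(i)** For *every* data-independent feature map, we construct a low-noise problem whose optimal predictor has kernel norm $O(\sqrt{\log p})$, and on which
$$\mathbb E\,\mathcal E_{01}(\text{SVM})\ \gtrsim\ p^{-1/2}.$$
Here $\mathcal E_{01}$ is the excess misclassification error. The bound holds for any $n\gtrsim p\log p$ and any penalty. The features need not be bounded, independent, or an approximation of the kernel (Theorem 3.2).

**(ii)** For random Fourier features and targets of norm $R$, the width-limited error is exactly of order $1\wedge R/\sqrt p$. Thus $\Theta(n)$ features are necessary and sufficient (Theorem 3.4).

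**(iii)** With capacity exponent $\alpha$ and approximation exponent $\beta$, the fast rate of the kernel SVM requires $n^{(1+\beta)/(1+\alpha\beta)}$ features, and this exponent is sharp (Theorem 4.1).

**Further related works —** Lower bounds for fixed feature spaces are usually proved by counting dimensions in $L^2$ (Barron, 1993; Yehudai and Shamir, 2019; Kamath et al., 2020). This does not answer our question. A squared error of $1/p$ may be concentrated on a set of mass $1/p$, where it costs only $1/p$ in hinge risk. Cesa-Bianchi et al. (2015) prove loss-dependent lower bounds on the number of kernel evaluations, a resource that random features do not use.

Convex surrogates are known to fail under label noise when their minimizer lies outside the model (Long and Servedio, 2010; Daniely et al., 2014). In our problems the kernel model contains the minimizer, so the failure is caused by the finite width. Typical-case SVM errors under Gaussian-type designs are studied by Montanari et al. (2019) in the proportional limit, and by Cui et al. (2023) at infinite width.

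Our use of hypercontractivity is close in spirit to lower bounds for locality-sensitive hashing (Motwani et al., 2007). Lemma B.2 is an $L^1$ relative of the reweighting lemma of Cohen et al. (2015), and its proof borrows the stable-variable and minimax method of Maurey (1974).

## 2 Setting

We observe $n$ independent samples $(x_i,y_i)$ from a distribution $P$ on $\mathcal X\times\{-1,1\}$. The hinge risk is $\mathcal L(f)=\mathbb E(1-yf(x))_+$, and $\hat{\mathcal L}$ is its empirical version. The SVM (Cortes and Vapnik, 1995) on the features $z$ is

$$\hat f_\lambda\in\operatorname*{arg\,min}_{f\in\mathcal F_z}\ \hat{\mathcal L}(f)+\lambda\|a\|^2 .\tag{2}$$

With $f_B$ the Bayes classifier, we measure performance by

$$\mathcal E_{\rm hinge}(f)=\mathcal L(f)-\mathcal L(f_B),\qquad \mathcal E_{01}(f)=P(\operatorname{sign}f(x)\ne y)-P(f_B(x)\neq y).$$

Recall that $f_B$ minimizes $\mathcal L$ and that $\mathcal E_{01}\le\mathcal E_{\rm hinge}$ (Zhang, 2004). All our distributions satisfy the Massart low-noise condition

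$$|\mathbb E[y\mid x]|\ge 1/2\quad\text{almost surely.}\tag{3}$$

A feature map is **oblivious** if it is a random measurable map $z:\mathcal X\to\mathbb R^p$, independent of the sample, whose law does not depend on $P$.

A training rule is **admissible** if its output $\hat f\in\mathcal F_z$ satisfies $\hat{\mathcal L}(\hat f)\le\hat{\mathcal L}(b)$ for every constant $b$. The rule may be randomized and may even depend, measurably, on $P$. This includes (2) for every $\lambda\ge0$, whether chosen by cross-validation or by an oracle. It also includes every other penalty on $a$ that is minimized at zero.

We write $c,C>0$ for constants that may change from line to line. They depend only on the kernel constant $c_\psi$ in Section 3, and only on $\alpha$ in Section 4, unless stated otherwise.

## 3 Width lower bounds

In this section $\mathcal X=\mathbb S^{d-1}$.

**Assumption 3.1 (Kernel).** The kernel $K(x,x')=\psi(\langle x,x'\rangle)$ is positive semidefinite and $\psi(1)=1$. There is $c_\psi>0$ such that $\psi(t)-\psi(0)\ge c_\psi t$ on $[0,1]$.

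This covers the linear kernel, the Gaussian kernel $\psi(t)=e^{t-1}$, and every normalized power series with nonnegative coefficients and a positive linear term. Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$.

**Definition 1 (Well-specified problems).** $\mathcal P(R)$ is the set of distributions satisfying (3) whose hinge risk is minimized, among all measurable functions, by some $f_\star=h+b$ with $\|h\|_{\mathcal H}\le R$ and $b\in\mathbb R$.

On this class the kernel SVM has the standard guarantee $\mathbb E\,\mathcal E_{01}=O(R/\sqrt n)$ for $R\geq1$.

**Main result —** The following bounds hold for every oblivious feature map.

**Theorem 3.2.** *Under Assumption 3.1, let $p\ge2$, $R\ge C$ and $d\ge Cp\log^2p$. Let $z$ be any oblivious feature map of dimension $p$.*

*(a) For every $n\ge Cp\log p$ and every admissible rule,*
$$\sup_{P\in\mathcal P(R)}\mathbb E\,\mathcal E_{01}(\hat f)\ \ge\ c\,p^{-1/2-C/R^2}.$$

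*(b) The best predictor in the span satisfies*
$$\sup_{P\in\mathcal P(R)}\mathbb E\inf_{f\in\mathcal F_z}\mathcal E_{\rm hinge}(f)\ \ge\ c\min\Big\{1,\ \Big(1+\frac R{\sqrt{\log p}}\Big)p^{-1/2-C/R^2}\Big\}.$$

For $R\ge\sqrt{\log p}$ the two bounds become $c/\sqrt p$ and $c\min\{1,R/\sqrt{p\log p}\}$. The proof is in Appendix B. We comment on what the theorem does and does not say.

1. *Mechanism.* A finite width adds fluctuations of size $p^{-1/2}$ to the predictor. A smooth loss charges for them quadratically, which gives the implicit ridge penalty of Jacot et al. (2020). Label noise places the optimal predictor at the kink of the hinge, where they are charged linearly. The SVM then prefers to give up any class of mass below about $p^{-1/2}$.

2. *The obstacle is the hinge objective.* A Gaussian projection of dimension $O(R^2\log(1/\epsilon))$ already contains a classifier with excess error $\epsilon$ (Balcan et al., 2006). Part (a) says that the SVM does not select it.

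3. *Scope.* Part (a) uses the unpenalized offset of the standard SVM. Part (b) holds with or without an offset, for any algorithm and any $n$. The hard distribution depends on $p$, but not on the realized features.

4. *What remains open.* For arbitrary maps we do not remove the logarithms, and (a) does not capture the growth of the error with $R$. Theorem 3.4 does both for Fourier features. We treat data-dependent maps only through the schemes of Section 4.

**Consequences and particular cases —** Solving the bounds of Theorem 3.2 for $p$ gives the following.

**Corollary 3.3 (Number of features).** *Let $n$ be large and $d\ge Cn\log^2n$. Suppose that an oblivious map guarantees expected excess error at most $MR/\sqrt n$ on $\mathcal P(R)$. Then, with $c$ depending also on $M$:*

- *If the guarantee is for $\mathcal E_{01}$ with an admissible rule, and $R=\sqrt{\log n}$, then $p\ge cn/\log n$.*
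- *If it is for $\mathcal E_{\rm hinge}$ with any rule valued in $\mathcal F_z$, and $\sqrt{\log n}\le R\le c\sqrt n$, then $p\ge cn/\log n$.*
- *For fixed $R\ge C$, either guarantee forces $p\ge c_R\,n^{1-C/R^2}$.*

For the original construction we get matching bounds. Take the Gaussian kernel and $z_j(x)=\sqrt{2/p}\,\cos(\langle w_j,x\rangle+\vartheta_j)$, with independent $w_j\sim\mathcal N(0,I_d)$ and uniform phases $\vartheta_j$.

**Theorem 3.4 (Random Fourier features).** *Let $R\ge4$.*

*(a) For every $P\in\mathcal P(R)$, the SVM with $\lambda=1/(R\sqrt n)$ satisfies $\mathbb E\,\mathcal E_{01}(\hat f_\lambda)\le CR(n^{-1/2}+p^{-1/2})$.*

*(b) If $d\ge Cp$, there is $P\in\mathcal P(R)$ such that, for all $n\ge Cp$ and all admissible rules,*
$$\min\Big\{\mathbb E\,\mathcal E_{01}(\hat f),\ \mathbb E\inf_{f\in\mathcal F_z}\mathcal E_{\rm hinge}(f)\Big\}\ \ge\ c\min\{1,R/\sqrt p\}.$$

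Part (a) is the classical bound, adapted to our setting. Both parts are proved in Appendix C.

**Remark 3.1.** Li (2022) reports that $\sqrt n\log n$ Fourier features suffice for Lipschitz losses under a regularity condition on the target. Appendix C shows that no source condition can give such a bound uniformly over distributions. For predictors without an offset, the excess hinge risk can be of order $p^{-1/2}$ even when the target is the top eigenfunction of the kernel.

## 4 Scaling laws

**Context —** When the spectrum decays, both the error and the width can be smaller, and it is natural to choose features using the data. We work in the feature space of the kernel. Thus $K(x,x')=\langle x,x'\rangle$, and $x$ lies in the unit ball of $\mathbb R^d$ with $d$ arbitrary. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\Sigma=\mathbb E\,xx^\top$.

For $\alpha>1$ and $\beta\in(0,1]$, let $\mathcal P(\alpha,\beta)$ contain the distributions that satisfy (3) and the usual capacity and approximation conditions (Steinwart and Christmann, 2008):

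$$\sigma_j\le j^{-\alpha},\qquad A(\lambda):=\inf_{h,b}\big\{\mathcal E_{\rm hinge}(\langle h,\cdot\rangle+b)+\lambda\|h\|^2\big\}\le8\lambda^\beta\quad\text{for all }\lambda>0.\tag{4}$$

The *plain* features are $z_j(x)=\langle w_j,x\rangle/\sqrt p$ with independent $w_j\sim\mathcal N(0,I_d)$. For an integer $B\ge1$, we also allow arbitrary rescalings of the features and any of the following ways of choosing the $w_j$.

- **(S1) Importance sampling.** Given the sample, the $w_j$ are independent with a density $q$ relative to $\mathcal N(0,I_d)$ whose second moment is at most $B$. Plain sampling has $B=1$. Population or empirical leverage scores give a $q$ proportional to a nonnegative quadratic form, so they have $B=3$.
- **(S2) Selection.** Any $p$ vectors are picked, with access to the labels, from $Bp$ independent standard Gaussian candidates.
- **(S3) Nyström.** The $w_j$ are any $p$ training inputs.

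**Results —** The worst-case width exponent cannot be improved by any of these schemes.

**Theorem 4.1 (Excess error rates).**

*(a) For plain features, $p\ge4$ and $\lambda=\max\{n^{-\alpha/(1+\alpha\beta)},\,p^{-\alpha/(1+\beta)}\}$,*
$$\sup_{P\in\mathcal P(\alpha,\beta)}\mathbb E\,\mathcal E_{01}(\hat f_\lambda)\le C\Big(n^{-\frac{\alpha\beta}{1+\alpha\beta}}\log(en)+p^{-\frac{\alpha\beta}{1+\beta}}\Big).$$

*(b) Let $\bar p=p\log(eB)$ and $n\ge C\bar p\log(e\bar p)$. For each of (S1)–(S3) and every admissible rule,*
$$\sup_{P\in\mathcal P(\alpha,\beta)}\mathbb E\,\mathcal E_{01}(\hat f)\ge c\,\bar p^{\,-\frac{\alpha\beta}{1+\beta}}.$$

The first term in (a) is the familiar fast rate of the kernel SVM. Part (a) uses standard tools, and we include it to certify that (b) is sharp. Both are proved in Appendix D.

**Corollary 4.2 (Minimal width).** *Fix $B$ and let $p=\lceil n^q\rceil$. The rate $n^{-\alpha\beta/(1+\alpha\beta)}$ is attainable on $\mathcal P(\alpha,\beta)$, up to logarithms, by an SVM using one of (S1)–(S3) if and only if*
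$$q\ \ge\ q_\star=\frac{1+\beta}{1+\alpha\beta}.$$

Indeed $q_\star<1$, so part (b) applies for large $n$ whenever $q<q_\star$.

**Relationship to least squares —** For the square loss, the approximation condition in (4) corresponds to the source exponent $r=\beta/2$. Defilippis et al. (2024) show, for concentrated features, that ridge regression then reaches the rate $n^{-\alpha\beta/(1+\alpha\beta)}$ with $p_{\rm ridge}=n^{1/(1+\alpha\beta)}$ features. Corollary 4.2 therefore reads

$$p_{\rm SVM}=p_{\rm ridge}^{\,1+\beta}.$$

In the well-specified case $\beta=1$, the SVM needs the square of the ridge width. The resulting $n^{2/(1+\alpha)}$ is also the number of Nyström centers used for the hinge loss by Della Vecchia et al. (2024). They assume sub-Gaussian inputs in addition, and we make no claim about that smaller class.

# Appendix

## A Background

We use symmetrization, Bernstein's inequality, Gaussian concentration and Dudley's inequality as in Vershynin (2018), together with the following facts.

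**(F1)** For a class of sets of VC dimension $v$ and the empirical measure $\mu_N$ of $N$ independent points, $\mathbb E\sup_A|\mu_N(A)-\mu(A)|\le C\sqrt{v/N}$. An $r\times p$ matrix with independent centered entries bounded by 2 has expected operator norm at most $C(\sqrt r+\sqrt p)$ (Vershynin, 2018).

**(F2)** Let $\mathcal W$ be compact and convex, and let $\mathcal Z$ be convex. If $\Gamma$ is affine in each variable and continuous in the first, then $\min_{\mathcal W}\sup_{\mathcal Z}\Gamma=\sup_{\mathcal Z}\min_{\mathcal W}\Gamma$ (Fan, 1953).

**(F3)** On standard Gaussian space, let $U_\rho\phi(u)=\mathbb E\,\phi(\rho u+\sqrt{1-\rho^2}\,u')$, with $u'$ standard Gaussian and $\rho\in[0,1]$. Then $\|U_\rho\phi\|_2\le\|\phi\|_{1+\rho^2}$ (Nelson, 1973). Also $U_\rho U_{\rho'}=U_{\rho\rho'}$ and $\|U_\rho\phi-\mathbb E\phi\|_2\le\rho\|\phi\|_2$.

**(F4)** For independent signs $\epsilon_i$, 1-Lipschitz functions $\phi_i$ and any penalty $J$ (Meir and Zhang, 2003),
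$$\mathbb E\sup_\theta\Big\{\sum_i\epsilon_i\phi_i(t_i(\theta))-J(\theta)\Big\}\le\mathbb E\sup_\theta\Big\{\sum_i\epsilon_it_i(\theta)-J(\theta)\Big\}.$$

**(F5)** An ellipsoid with semi-axes at most $Mj^{-\alpha/2}$ has $\varepsilon$-entropy at most $C_\alpha(M/\varepsilon)^{2/\alpha}$ (Carl and Stephani, 1990).

Both upper bounds start from the same inequality. Let $\bar f$ be $f$ clipped to $[-1,1]$, and put $\Delta_f(x,y)=y(f_B(x)-\bar f(x))$. This is the excess hinge loss of $\bar f$. Write $P$ and $P_n$ for population and sample averages. Clipping does not increase the loss, so for any $f_0=\langle a_0,z\rangle+b_0$ independent of the sample,

$$\mathcal E_{01}(\hat f_\lambda)\le P\Delta_{\hat f_\lambda},\qquad \mathbb E\big[P_n\Delta_{\hat f_\lambda}+\lambda\|\hat a\|^2\big]\le\mathbb E\big[\mathcal E_{\rm hinge}(f_0)+\lambda\|a_0\|^2\big].\tag{5}$$

## B Proof of the lower bound for oblivious maps

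Section B.1 builds problems on which an admissible predictor must be nearly constant in an empirical $L^1$ norm. Section B.2 transfers this control to the population, with no assumption on the features. Section B.3 uses hypercontractivity to pass from $L^1$ to $L^2$, where the dimension costs only a factor $\sqrt p$.

### B.1 A family of hard problems

Take distinct points $s_1,\dots,s_N$, called *anchors*, a law $Q$ that gives them no mass, and $\eta\in[0,1/2]$. Define $P$ as follows.

- With probability $1-\eta$, $x$ is a uniformly chosen anchor, and $y=-1$ with probability $3/4$.
- With probability $\eta$, $x\sim Q$ and $y=+1$.

Throughout, we write
$$g=f+1,\qquad \|g\|_N=\frac1N\sum_{i=1}^N|g(s_i)|.$$

**Lemma B.1.** *The law $P$ satisfies (3). Any $f$ that equals $-1$ on the anchors and is at least $1$ $Q$-almost surely minimizes $\mathcal L$. For every $f$,*
$$\mathcal E_{\rm hinge}(f)\ge\tfrac18\|g\|_N+\eta\int(2-g)_+\,dQ,\qquad\mathcal E_{01}(f)\ge\eta\,Q(g<1).\tag{6}$$
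*If $n\ge CN\log(eN)$, then with probability at least $0.98$, every $f$ with $\hat{\mathcal L}(f)\le\hat{\mathcal L}(-1)$ satisfies*
$$\|g\|_N\le3200\,\eta.\tag{7}$$

*Proof.* At an anchor, set $\chi_g(x,-1)=g(x)_+$ and $\chi_g(x,+1)=-g(x)$. Elsewhere set $\chi_g=0$. Replacing the constant $-1$ by $f$ changes the loss at an anchor by at least $\chi_g$. Since $\frac34g_+-\frac14g\ge\frac14|g|$, we have $P\chi_g\ge\frac18\|g\|_N$. The loss of a point drawn from $Q$ is $(2-g)_+$. This proves the first claims and (6).

Let $n_0$ count the samples drawn from $Q$. Each has loss 2 under the constant $-1$. Hence $\hat{\mathcal L}(f)\le\hat{\mathcal L}(-1)$ implies
$$P_n\chi_g\le2n_0/n\le200\,\eta,\tag{8}$$
where the last step holds with probability $0.99$ by Markov's inequality.

Let $n_i^\pm$ count the samples equal to $(s_i,\pm1)$. Then $\mathbb En_i^+\ge n/(8N)$ and $\mathbb E(n_i^--n_i^+)\ge n/(4N)$. By Bernstein's inequality and a union bound, with probability $0.99$ both $n_i^+$ and $n_i^--n_i^+$ are at least $n/(16N)$ for every $i$. On this event $P_n\chi_g\ge\|g\|_N/16$ for all $g$, and (7) follows. ∎

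### B.2 Two lemmas on finite-dimensional spaces

Let $V$ be a space of measurable functions of dimension at most $m$, on a space with probability measure $\mu$. Its elements need not be integrable.

**Lemma B.2.** *For each $\delta\in(0,1)$ there is $C_\delta$ with the following property. Let $s_1,\dots,s_N\sim\mu$ be independent, with $N\ge C_\delta m$. With probability at least $1-\delta$, there is a measurable function $0\le\omega\le1$ such that $\int\omega\,d\mu\ge1-\delta$ and*
$$\int\omega|g|\,d\mu\le2\|g\|_N,\qquad\sup_x\omega(x)|g(x)|\le N\|g\|_N\qquad\text{for all }g\in V.$$

*Proof.* **Step 1: the supremum.** Let
$$G=\{x:\ |g(x)|\le N\|g\|_N\text{ for all }g\in V\}.$$
Given any $N+1$ points, consider their evaluation functionals on $V$, and choose among them a basis of their span with maximal volume. By Cramer's rule, every other functional is a combination of the basis with coefficients in $[-1,1]$. So at most $m$ of the points fall outside the set $G$ defined by the other $N$. Exchangeability gives $\mathbb E\,\mu(G^c)\le m/(N+1)$.

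The sets $\{|g|>1\}$, $g\in V$, have VC dimension at most $Cm$. By (F1) and Markov's inequality, for $C_\delta$ large we have, with probability at least $1-\delta$,
$$\mu(G^c)\le\delta/2,\qquad\mu(|g|>1)\le\mu_N(|g|>1)+\delta/4\quad\text{for all }g\in V.\tag{9}$$
We work on this event.

**Step 2: sums of absolute values.** Let $\mathcal Z$ be the convex cone of finite sums $Z=\sum_j|g_j|$ with $g_j\in V$. Take independent standard Cauchy variables $\zeta_j$ and set $g=\sum_j\zeta_jg_j\in V$. For each $x$, the value $g(x)$ is Cauchy with scale $Z(x)$. Therefore
$$\mathbb P_\zeta(|g(x)|>1)=\tfrac2\pi\arctan Z(x)\in\big[\tfrac12\min\{1,Z(x)\},\ Z(x)\big].$$
Averaging (9) over $\zeta$ gives
$$\int\min\{1,Z\}\,d\mu\le2\|Z\|_N+\delta/2\qquad\text{for all }Z\in\mathcal Z.\tag{10}$$

**Step 3: minimax.** The set $\mathcal W=\{\omega\in L^2(G,\mu):0\le\omega\le1\}$ is convex and weakly compact. Define
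$$\Gamma(\omega,Z)=\int_G(1-\omega+\omega Z)\,d\mu-2\|Z\|_N.$$
This is affine in each variable. It is weakly continuous in $\omega$, because each $Z$ is bounded on $G$. By (10), $\min_\omega\Gamma(\omega,Z)\le\delta/2$ for every $Z$. By (F2), a single $\omega$ satisfies $\Gamma(\omega,Z)\le\delta/2$ for all $Z$.

Taking $Z=0$ gives $\int_G(1-\omega)\,d\mu\le\delta/2$. Taking $Z=t|g|$ and letting $t\to\infty$ gives $\int_G\omega|g|\,d\mu\le2\|g\|_N$. Finally, extend $\omega$ by zero outside $G$. ∎

**Lemma B.3.** *Let $S$ be a random linear functional on $V$ with $\|Sg\|_2:=(\mathbb E(Sg)^2)^{1/2}<\infty$ for each fixed $g$. There is a random variable $\Lambda\ge0$ with $\mathbb E\Lambda^2\le m$ such that, almost surely, $|Sg|\le\Lambda\|Sg\|_2$ for all $g\in V$ simultaneously.*

*Proof.* Let $(e_j)$ be an orthonormal basis of the subspace $\{Sg:g\in V\}$ of $L^2$, and put $\Lambda^2=\sum_je_j^2$. The expansion of $Sg$ in this basis holds almost surely on a basis of $V$, hence on all of $V$. Apply the Cauchy–Schwarz inequality. ∎

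### B.3 Proof of Theorem 3.2

Set $\delta=0.01$, $m=p+1$ and $N=\lceil C_\delta m\rceil\ge3$. Assume $R\ge4/c_\psi$, and define
$$\rho=\max\Big\{\frac4{c_\psi R},\frac1{\sqrt{m\log N}}\Big\},\qquad\rho_0=\max\Big\{\rho,\frac1{\sqrt{\log N}}\Big\},\qquad\kappa=2N^{\rho_0^2}\le Cp^{C/R^2}.$$
Let $\mu=\mathcal N(0,I_d)$. We identify a nonzero $x\in\mathbb R^d$ with the input $x/\|x\|$, so that $V=\mathcal F_z$ becomes a space of functions on $\mathbb R^d$ of dimension at most $m$. It contains the constants, so $g=f+1\in V$ whenever $f\in V$.

**Step 1: a random problem.** Independently of $z$, draw anchors $s_1,\dots,s_N\sim\mu$. Let $\Pi$ be the projection onto the orthogonal complement of their span. Its rank is $d-N\ge d/2$. Draw $u\sim\mathcal N(0,\Pi)$ and set
$$\mu_u=\mathcal N(\rho u,\ I-\rho^2\Pi),\qquad\mathcal C_u=\big\{x:\langle x,u\rangle\ge\tfrac\rho2\|x\|\|u\|\big\}.$$
Given the anchors, the average of $\mu_u$ over $u$ is $\mu$. To sample from $Q$, draw $x\sim\mu_u$ and replace it by $u$ if $x\notin\mathcal C_u$. Let $P$ be the distribution of Section B.1, with $\eta$ chosen below.

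On the sphere, consider
$$f_\star(x)=-1+\frac4{c_\psi\rho}\big(K(u/\|u\|,x)-\psi(0)\big).$$
It equals $-1$ on the anchors, which are orthogonal to $u$, and it is at least 1 on $\mathcal C_u$. Its kernel part has norm $4/(c_\psi\rho)\le R$. Hence $P\in\mathcal P(R)$. Since $P$ is independent of $z$, it suffices to prove both bounds on average over $P$.

For $x\sim\mu_u$ we have $\langle x,u\rangle/\|u\|=\rho\|u\|+\sqrt{1-\rho^2}\,\gamma$, with $\gamma$ standard normal. So $x\in\mathcal C_u$ whenever
$$\|u\|\ge0.65\sqrt d,\qquad\|x\|\le1.1\sqrt d,\qquad\gamma\ge-0.1\rho\sqrt d.$$
Gaussian concentration and $d\ge Cp\log^2p$ give
$$\mathbb E_u\,\mu_u(\mathcal C_u^c)\le3e^{-c\rho^2d}\le\delta/N.\tag{11}$$

**Step 2: smoothing.** Fix $z$ and anchors for which Lemma B.2 provides a function $\omega$. Interpolating between its two bounds,
$$\|\omega g\|_{L^{1+\rho_0^2}(\mu)}\le\kappa\|g\|_N\qquad\text{for all }g\in V.$$
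Put $T\phi(u)=\int\phi\,d\mu_u$. The operator $T$ first takes the conditional expectation given $\Pi x$, which contracts every $L^r$ norm. It then applies $U_\rho=U_{\rho/\rho_0}U_{\rho_0}$ on the range of $\Pi$. By (F3), with $L^2$ norms taken over $u$,
$$\|T(\omega|g|)\|_2\le\kappa\|g\|_N,\qquad\Big\|T(\omega g)-\int\omega g\,d\mu\Big\|_2\le\frac\rho{\rho_0}\kappa\|g\|_N.\tag{12}$$
Also $\mathbb E_u\,T(1-\omega)(u)\le\delta$.

**Step 3: the misclassification error.** Take $\eta=\delta/(3200\kappa\sqrt m)$ and let $\hat g=\hat f+1$. Define a random linear functional on $V$ by
$$Sg=\int\omega\,g\,\operatorname{sign}(\hat g)\,d\mu_u .$$
Its randomness comes from $u$, the sample and the training rule. For every fixed $g$ we have $|Sg|\le T(\omega|g|)(u)$, so $\|Sg\|_2\le\kappa\|g\|_N$ by (12). Lemma B.3 holds for all $g$ simultaneously, so we may apply it at $g=\hat g$:
$$\int\omega|\hat g|\,d\mu_u\le\Lambda\kappa\|\hat g\|_N .$$
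When (7) holds, the right side is at most $\delta\Lambda/\sqrt m$. In that case
$$Q(\hat g\ge1)\le\mu_u(\mathcal C_u^c)+T(1-\omega)(u)+\delta\Lambda/\sqrt m .$$
Each of the three terms has mean at most $\delta$. Adding the failure probabilities of Lemmas B.1 and B.2 gives $\mathbb E\,Q(\hat g\ge1)\le0.06$. By (6),
$$\mathbb E\,\mathcal E_{01}(\hat f)\ge0.94\,\eta\ge c\,p^{-1/2-C/R^2}.$$
This proves (a).

**Step 4: the hinge risk.** Apply Lemma B.3 to $Sg=T(\omega g)(u)-\int\omega g\,d\mu$. By Markov's inequality and (11), with probability at least $0.79$ over $u$,
$$\Lambda\le10\sqrt m,\qquad T(1-\omega)(u)\le0.1,\qquad\mu_u(\mathcal C_u^c)\le0.1/N.$$
Put $H=3+10\kappa\sqrt m\,\rho/\rho_0$. On this event, Lemma B.2 and (12) give, for every $g\in V$,
$$\int(2-g)_+\,dQ\ge\int_{\mathcal C_u}\omega\,(2-g)\,d\mu_u\ge1.6-T(\omega g)(u)-0.1\|g\|_N\ge1.6-H\|g\|_N .$$
Now take $\eta=1/(8H)$. The terms in $\|g\|_N$ cancel in (6), so $\mathcal E_{\rm hinge}(f)\ge1.6\,\eta$ for every $f\in\mathcal F_z$.

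It remains to evaluate $H$. If $\rho=(m\log N)^{-1/2}$, then $H\le C$. Otherwise $\rho=4/(c_\psi R)$, and $\rho_0/\rho\ge c(1+R/\sqrt{\log p})$. In both cases (b) follows. ∎

## C Random Fourier features

**Upper bound.** Write $f_\star=h+b$ with
$$h(x)=\mathbb E\big[\nu(w,\vartheta)\sqrt2\cos(\langle w,x\rangle+\vartheta)\big],\qquad\mathbb E\nu^2\le R^2.$$
Take $a_{0,j}=\nu(w_j,\vartheta_j)/\sqrt p$ and $b_0=b$. Then $\mathbb E\|a_0\|^2\le R^2$, and $\mathbb E(f_0(x)-f_\star(x))^2\le2R^2/p$ for every $x$. By (5),
$$\mathbb E\,\mathcal E_{01}(\hat f_\lambda)\le R\sqrt{2/p}+\lambda R^2+\mathbb E\sup_f\big\{(P-P_n)\Delta_f-\lambda\|a\|^2\big\}.$$
Since $\|z(x)\|\le\sqrt2$, every clipped function arises from an offset with $|b|\le1+\sqrt2\|a\|$. For such offsets, $5\|a\|^2\ge\|a\|^2+b^2-2$. By symmetrization and (F4), the last term is at most
$$2\,\mathbb E\sup_{a,b}\Big\{\frac1n\sum_i\epsilon_if(x_i)-\frac\lambda{10}\big(\|a\|^2+b^2\big)\Big\}+\lambda\le\frac{15}{\lambda n}+\lambda.$$
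The choice of $\lambda$ gives Theorem 3.4(a).

**Lower bound.** Let $r=\min\{p,\lfloor R^2/13\rfloor\}$ and $N=\lceil Cp\rceil$. The anchors are the basis vectors $e_1,\dots,e_N$, and $Q$ is uniform on $e_{N+1},\dots,e_{N+r}$. The function
$$h=\frac2{1-e^{-1}}\sum_{l=1}^r\big(K(e_{N+l},\cdot)-K(e_{N+r+l},\cdot)\big)$$
vanishes on the anchors and equals 2 on the support of $Q$. Its squared norm is $8r/(1-e^{-1})\le R^2$. So $P\in\mathcal P(R)$.

Condition on the phases. The vectors $(\cos(\langle w_j,e_i\rangle+\vartheta_j))_{j\le p}$ are then independent and identically distributed over $i$. Call their mean $\bar\zeta$ and their centered versions $\zeta_i$. The coordinates of $\zeta_i$ are independent, bounded by 2, and have variance at least $\frac12(1-e^{-1})^2$. Every $g\in\mathcal F_z$ has the form $g(e_i)=\theta_0+\langle\theta',\zeta_i\rangle$ for some $\theta=(\theta_0,\theta')$.

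For a unit vector $\theta$, we have $\mathbb Eg(e_i)^2\ge c$ and $\mathbb Eg(e_i)^4\le C$. Hölder's inequality gives $\mathbb E|g(e_i)|\ge c$. By symmetrization and (F4), the uniform deviation of $\|g\|_N$ from its mean over unit $\theta$ has expectation at most $C\sqrt{p/N}$. We also apply (F1) to the matrix with rows $\zeta_{N+1},\dots,\zeta_{N+r}$. With probability $0.98$, for all $\theta$,
$$\|g\|_N\ge c\|\theta\|,\qquad\int|g|\,dQ\le C\sqrt{p/r}\,\|\theta\|.\tag{13}$$

Take $\eta=c'\sqrt{r/p}$ with $c'$ small. Then (6) and (13) give $\mathcal E_{\rm hinge}(f)\ge2\eta$ for all $f\in\mathcal F_z$.

Next, $\chi_g$ is positively homogeneous and 1-Lipschitz in $g(x)$, and $P\chi_g\ge\|g\|_N/8$. By symmetrization and (F4),
$$\mathbb E\sup_{\|\theta\|\le1}(P-P_n)\chi_g\le C\sqrt{p/n}.$$
So for $n\ge Cp$, with probability $0.99$ we have $P_n\chi_g\ge c\|\theta\|$ for all $\theta$. By (8), an admissible rule then has $\|\hat\theta\|\le C\eta$. For $c'$ small, (13) gives $Q(\hat g\ge1)\le1/2$. Hence $\mathcal E_{01}(\hat f)\ge\eta/2$ with probability at least $0.96$, which proves Theorem 3.4(b). ∎

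**Details of Remark 3.1.** Take $\eta=0$ in the same construction. The optimal predictor is the constant $-1$. It is the top eigenfunction of the kernel operator, with eigenvalue at least $1/e$, so it satisfies every source condition with constants independent of $p$. A predictor without an offset has $\theta_0=1+\langle\theta',\bar\zeta\rangle$, which forces $\|\theta\|\ge(1+p)^{-1/2}$. By (6) and (13), with probability $0.98$ every such predictor has $\mathcal E_{\rm hinge}\ge c/\sqrt p$.

## D Derivation of the rates

### D.1 Lower bound

Let $N=\lceil C\bar p\rceil$, and work in $\mathbb R^{N+1}$ with basis $e_0,\dots,e_N$. For a small constant $c'$, set
$$\eta=c'(N+1)^{-\frac{\alpha\beta}{1+\beta}},\qquad\tau=\eta^{\frac{1-\beta}{2\beta}},\qquad\varrho^2=\tfrac12N(N+1)^{-\alpha}.$$
The $2N$ anchors are $\pm\varrho(e_i-e_0/\sqrt N)$ for $1\le i\le N$, and $Q$ is the point mass at $\tau e_0$.

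**Step 1: the problem belongs to the class.** All inputs lie in the unit ball, so $\sigma_1\le1$. The anchors contribute to $\Sigma$ a matrix of norm at most $2\varrho^2/N$, and $Q$ contributes a matrix of rank one. Hence $\sigma_j\le(N+1)^{-\alpha}\le j^{-\alpha}$ for $2\le j\le N+1$.

The vector $h=\frac2\tau\big(e_0+N^{-1/2}\sum_{i\ge1}e_i\big)$ is orthogonal to the anchors and has $\langle h,\tau e_0\rangle=2$. So $\langle h,\cdot\rangle-1$ is optimal, while the constant $-1$ has excess risk $2\eta$. Therefore
$$A(\lambda)\le\min\{2\eta,\,8\lambda/\tau^2\}\le8\eta^{1-\beta}\tau^{-2\beta}\lambda^\beta=8\lambda^\beta.$$

**Step 2: geometry of the span.** We claim that with probability $0.99$, every $v\in\operatorname{span}(w_1,\dots,w_p)$ satisfies
$$\sum_{i=1}^N\big|v_i-v_0/\sqrt N\big|\ge\tfrac12\sqrt N\,|v_0|.\tag{14}$$
Under (S3), at least $N-p\ge N/2$ of the coordinates $v_1,\dots,v_N$ vanish, so (14) always holds.

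For plain Gaussian vectors, write $v_i=\langle a,F_i\rangle$ with independent $F_0,\dots,F_N\sim\mathcal N(0,I_p)$. By symmetrization and (F4),
$$\mathbb E\min_{\|a\|=1}\sum_{i\ge1}|\langle a,F_i\rangle|\ge N\sqrt{2/\pi}-2\sqrt{Np}.$$
This minimum is a $\sqrt N$-Lipschitz function of the Gaussian entries. Outside an event of probability $2e^{-cN}$, it is at least $N/2$ and $\|F_0\|\le\sqrt N/4$. The left side of (14) is then at least $N\|a\|/4\ge\sqrt N|v_0|$.

Under (S1), the Cauchy–Schwarz inequality bounds the failure probability by $(2B^pe^{-cN})^{1/2}$. Under (S2), a union bound over subsets gives $2(eB)^pe^{-cN}$. Both are below $0.01$ by the choice of $N$.

**Step 3: conclusion.** Let $g=\langle v,\cdot\rangle+b$. Since the anchors come in opposite pairs,
$$\|g\|_{2N}=\frac1N\sum_{i=1}^N\max\big\{|b|,\ \varrho|v_i-v_0/\sqrt N|\big\}.$$
Together with (14), this gives
$$|g(\tau e_0)|\le|b|+\tau|v_0|\le\big(1+3\tau(N+1)^{\alpha/2}\big)\|g\|_{2N}.$$
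We have $\eta\le c'$ and $\eta\tau(N+1)^{\alpha/2}\le c'$. For $c'$ small, (7) therefore implies $\hat g(\tau e_0)<1$. By (6), $\mathcal E_{01}(\hat f)\ge\eta$ with probability at least $0.97$. This proves Theorem 4.1(b). ∎

### D.2 Upper bound

Write $z(x)=Fx/\sqrt p$, and use the eigenbasis of $\Sigma$.

**Step 1: approximation.** We use the usual splitting of a Gaussian sketch (Halko et al., 2011). Fix $h$ and $b$. Split $F=[F_1,F_2]$ and $h=(h_1,h_2)$ after the first $k=\min\{d,\lfloor p/2\rfloor\}$ coordinates. Take $a_0=\sqrt p\,F_1(F_1^\top F_1)^{-1}h_1$ and $b_0=b$. The inverse Wishart mean gives
$$\mathbb E\|a_0\|^2=\frac{p\|h_1\|^2}{p-k-1}\le4\|h\|^2.$$
The first $k$ coordinates of $F^\top a_0/\sqrt p$ equal $h_1$, and $F_2$ is independent of $a_0$. Hence
$$\mathbb E\big\|\Sigma^{1/2}(F^\top a_0/\sqrt p-h)\big\|^2\le\Big(\frac4p\sum_{j>k}\sigma_j+\sigma_{k+1}\Big)\|h\|^2\le Cp^{-\alpha}\|h\|^2.$$
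The hinge loss is 1-Lipschitz, and $Cp^{-\alpha/2}\|h\|\le\lambda\|h\|^2+C'p^{-\alpha}/\lambda$. Choosing $(h,b)$ nearly optimal in (4) gives
$$\mathbb E\big[\mathcal E_{\rm hinge}(f_0)+\lambda\|a_0\|^2\big]\le C\big(\lambda^\beta+p^{-\alpha}/\lambda\big).\tag{15}$$

**Step 2: reduction to an offset process.** By (5), $\frac12\mathbb E\,\mathcal E_{01}(\hat f_\lambda)$ is at most the right side of (15) plus
$$\Omega=\mathbb E\sup_f\big\{\tfrac12P\Delta_f-P_n\Delta_f-\lambda\|a\|^2\big\}.$$
Let $D_f=|f_B-\bar f|\in[0,2]$, $\xi=yf_B(x)$ and $t=\mathbb E[\xi\mid x]\in[\frac12,1]$. Then $\Delta_f=\xi D_f$ and $tD_f\ge D_f^2/4$. We split
$$\tfrac12P\Delta_f-P_n\Delta_f=\big(\tfrac12P-\tfrac34P_n\big)(tD_f)+\Big[P_n\big((t-\xi)D_f\big)-\tfrac14P_n(tD_f)\Big],$$
and give each part half of the penalty. For the first part, introduce a ghost sample $P_n'$ and write
$$\tfrac12P_n'-\tfrac34P_n=\tfrac58(P_n'-P_n)-\tfrac18(P_n'+P_n).$$
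Symmetrizing as in Liang et al. (2015), we find that $\Omega$ is at most a sum of three terms of the form
$$\mathbb E\sup_f\Big\{\frac1n\sum_i\zeta_iD_f(x_i)-\frac{r(f)^2}{32}\Big\},\qquad r(f)^2=P_nD_f^2+\lambda\|a\|^2.\tag{16}$$
In each term, given $F$ and the inputs, the $\zeta_i$ are independent, centered and bounded by 2.

**Step 3: chaining.** Condition on $F$ and the inputs. Let $\hat\sigma_j$ be the eigenvalues of $P_nzz^\top$, and put $M=\max_jj^\alpha\hat\sigma_j$. The condition $r(f)\le r$ forces $\|a\|\le r/\sqrt\lambda$. For fixed $a$, the clipped functions form a monotone chain in $b$, which is covered by $1+4/\varepsilon^2$ balls of radius $\varepsilon$ in $L^2(P_n)$. By (F5), the class $\{D_f:r(f)\le r\}$ has $2\varepsilon$-entropy at most
$$C\big(Mr^2/(\lambda\varepsilon^2)\big)^{1/\alpha}+\log(1+4/\varepsilon^2).$$
This class has radius at most $r$, and its entropy integral converges because $\alpha>1$.

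Set $r_0^2=\big((M/\lambda)^{1/\alpha}+\log(en)\big)/n$. Let $Y_j$ be the supremum of $|n^{-1}\sum_i\zeta_iD_f(x_i)|$ over $r(f)\le2^jr_0$, with $Y_j=0$ if that set is empty. Dudley's inequality gives $\mathbb EY_j^4\le C(2^jr_0^2)^4$. Using $(Y-s)_+\le Y^4/s^3$, the conditional value of (16) is at most
$$\mathbb EY_0+\sum_{j\ge1}\mathbb E\big(Y_j-4^{j-1}r_0^2/32\big)_+\le Cr_0^2 .$$

It remains to bound $M$. Let $x_{\ge l}$ be $x$ with its first $l-1$ coordinates set to zero. By the Eckart–Young theorem,
$$\sum_{j\ge l}\hat\sigma_j\le\frac1pP_n\|Fx_{\ge l}\|^2,$$
and the right side has mean $\sum_{j\ge l}\sigma_j\le Cl^{1-\alpha}$. Since the $\hat\sigma_j$ are nonincreasing and vanish for $j>n$,
$$M\le C\sum_{l\le n,\ l\text{ dyadic}}l^{\alpha-1}\sum_{j\ge l}\hat\sigma_j .$$
Hence $\mathbb EM\le C\log(en)$. For $\lambda\le1$ we conclude that
$$\mathbb E\,\mathcal E_{01}(\hat f_\lambda)\le C\Big(\lambda^\beta+\frac{p^{-\alpha}}\lambda+\frac{\lambda^{-1/\alpha}\log(en)}n\Big).$$
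The stated choice of $\lambda$ gives Theorem 4.1(a). ∎
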